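\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\topic}[1]{\vspace{4mm}\noindent\textsc{#1}}

\title{Copulas in any dimension with prescribed weak correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that there is an absolute constant $c>0$ such that a correlation matrix of any order, singular or not, is the correlation matrix of a copula as soon as $\sum_{j\ne i}r_{ij}^2\le c$ for every $i$. In particular it is enough that its largest eigenvalue be at most $1+c$. The same holds for every beta margin, with a constant depending on the margin. The exponent $2$ cannot be increased, and the statement fails for every discrete margin.
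\end{abstract}

\section{Introduction}

Suppose that one has to simulate $(X_1,\ldots,X_n)$ knowing only the common law $\mu$ of the $X_i$ and their correlation matrix $R=(r_{ij})$. If such a vector exists, we say that $\mu$ \textit{attains} $R$. Devroye and Letac (2010) call $\mu$ \textit{$n$-universal} when it attains the whole set $\mathcal{R}_n$ of correlation matrices of order $n$. They observe that normal scale mixtures are $n$-universal for all $n$, and they prove that the symmetric beta laws $\beta_{k,k}$ with $k\ge 1/2$ are $3$-universal. The case $k=1$ is the uniform law, that is, the case of copulas.

For copulas the role of the dimension is now understood. The uniform law is $9$-universal (Devroye and Letac, 2015). It is not $12$-universal (Wang, Wang and Wang, 2019), nor even $10$-universal (Wang and Zhang, 2026; see also Phillips, 2026). In these counterexamples each variable is strongly correlated with several others. This suggests a different question. Does universality return, in all dimensions at once, when each variable is only weakly correlated with the rest?

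The usual tools do not decide this. Consider the matrix $R_n^-\in\mathcal{R}_n$ whose off-diagonal entries all equal $-1/(n-1)$. The matrix $R_3^-$ is the starting point of the construction of Devroye and Letac. For large $n$ the correlations in $R_n^-$ are very weak. Still, for $n\ge3$ no Gaussian copula attains it, since the normal variables would need the common correlation $-2\sin\frac{\pi}{6(n-1)}<-\frac1{n-1}$. For odd $n$ it is not attained by random signs either, so the method of Huber and Mari\'c (2015) does not apply. The trouble is that a singular matrix imposes linear relations which have to hold with probability one. A single relation, here $X_1+\cdots+X_n=0$, is the subject of the theory of joint mixability (Wang and Wang, 2016). But weak correlations can impose a number of relations proportional to $n$. Hansen (2026) has shown that the proportion of the volume of $\mathcal{R}_n$ attained by random signs, and hence by all symmetric laws, tends to one. That result concerns a typical matrix and does not reach the singular ones.

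We measure the strength of the correlations by
$$s(R)=\max_i\sum_{j\ne i}r_{ij}^2,$$
and we denote by $\sigma(\mu)$ the supremum of the numbers $s\ge0$ such that $\mu$ attains every correlation matrix $R$, of every order, with $s(R)\le s$. Our main result answers the question.

\head{Theorem 1.1.} Let $\mu$ be a law on a bounded open interval $(a,b)$, with a density which is continuous and positive on $(a,b)$. Then $\sigma(\mu)>0$.

\medskip
The theorem covers the uniform law and all beta laws, symmetric or not. If $\lambda$ is the largest eigenvalue of $R$, then $R^2\preceq\lambda R$, and therefore $s(R)\le\lambda-1$. Thus $\mu$ attains every correlation matrix with $\lambda<1+\sigma(\mu)$, whatever its smallest eigenvalue. An example is $(I-P)/(1-\varepsilon)$, where $P$ is any orthogonal projection with small constant diagonal $\varepsilon$. This matrix imposes $\varepsilon n$ linear relations. By Khinchine's theorem, used as in Devroye and Letac (2010), the constant of the uniform law also serves for all symmetric unimodal laws of finite variance.

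The constant given by our proof is very small and we have not computed it. For laws with tails of normal type, a much shorter argument gives an explicit bound (Theorem 3.1). Section 4 describes the limits of Theorem 1.1. The squares in $s(R)$ cannot be replaced by any higher power. One has $\sigma(\mu)=0$ for discrete laws and for the exponential law. Finally $\sigma(\beta_{k,k})\le3$ for all $k$, although the standardized $\beta_{k,k}$ tends to the normal law, for which $\sigma=\infty$.

Throughout, $\mu$ has mean $0$ and variance $1$. We write $|x|$ for the Euclidean norm, $\|M\|$ for the operator norm, and $A\preceq B$ when $B-A$ is positive semidefinite. The letter $G$ denotes a standard normal variable or vector.

\section{Facts about attainable matrices and about $s(R)$}

The matrices of $\mathcal{R}_n$ attained by $\mu$ form a convex set, by mixing. This set is closed, because the laws with margins $\mu$ form a weakly compact family for which the functions $x_ix_j$ are uniformly integrable. We shall twice pass from approximate solutions to exact ones by the following remark.

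\head{Lemma 2.1.} In a locally convex space, let $\mathcal{A}$ be closed and convex, let $\mathcal{K}$ be nonempty and bounded, and let $x$ be a point. Suppose that for each $k\in\mathcal{K}$ there is $k'\in\mathcal{K}$ with $x+k-k'\in\mathcal{A}$. Then $x\in\mathcal{A}$.

\head{Proof.} Choose $k_0$ and put $k_{j+1}=k_j'$. The average of the points $x+k_j-k_{j+1}$ for $0\le j<m$ is $x+(k_0-k_m)/m$. It lies in $\mathcal{A}$ and tends to $x$. $\square$

\topic{The square root.} Fix $R\in\mathcal{R}_n$, and write $s=s(R)$ and $V=R^{1/2}$. The rows of $V$ are unit vectors. Let $Q=\min(V,I)$ be obtained from $V$ by lowering to $1$ the eigenvalues which exceed $1$. The number $s$ is the largest diagonal entry of $(R-I)^2$, and the squares of $V-I$, $Q-I$ and $Q^2-I$ are all $\preceq(R-I)^2$. Hence
\begin{equation}\label{ROWS}
\mbox{the rows of $V-I$, $Q-I$ and $Q^2-I$ have norm at most }\sqrt{s}.
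\end{equation}
H\"older's inequality for the spectral measure of $R$ at the basis vector $e_i$ gives $1=R_{ii}\le V_{ii}^{2/3}((R^2)_{ii})^{1/3}$, so that
\begin{equation}\label{DIAG}
V_{ii}^2\ge\frac1{1+s}.
\end{equation}
For a rectangular matrix $M$, let $N(M)$ be the largest diagonal entry of $MM^t+(MM^t)^2$. It is at most $1+\|M\|^2$ times the largest squared norm of a row. Although $\|V\|$ may be large, the inequality $(\sqrt x-1)^2+(\sqrt x-1)^4\le2(x-1)^2$ gives
\begin{equation}\label{NV}
N(V-I)\le2s.
\end{equation}

\topic{Two nonsingular blocks.} We use the theorem by which Marcus, Spielman and Srivastava (2015, Corollary 1.5) solved the Kadison--Singer problem. If $\sum_iu_iu_i^t=I$ and $|u_i|^2\le\delta$ for all $i$, then the indices can be split into two sets, on each of which $\|\sum u_iu_i^t\|\le(1/\sqrt2+\sqrt\delta)^2$. By adding short vectors, one sees that $\sum_iu_iu_i^t\preceq I$ suffices. For a set $S$ of indices, let $Q_S$ be the matrix formed by the rows of $Q$ with index in $S$.

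\head{Lemma 2.2.} If $s\le10^{-4}$, there is a partition $S_1,S_2$ of $\{1,\ldots,n\}$ such that $Q_SQ_S^t\succeq I/4$ for $S=S_1$ and for $S=S_2$.

\head{Proof.} Take for $u_i$ the columns of $(I-Q^2)^{1/2}$. By (\ref{ROWS}) we have $|u_i|^2\le1/100$. For each part $S$, the Gram matrix $I-Q_SQ_S^t$ of $(u_i)_{i\in S}$ then has norm at most $(1/\sqrt2+1/10)^2<3/4$. $\square$

\section{Construction}

\topic{A diffusion in a particular case.} We begin with laws whose support has no endpoints. Here the quantity $s(R)$ appears after a few lines. Let $\mu$ have a continuous positive density $f$ on $\R$, and consider its Stein kernel
$$\tau(x)=\frac1{f(x)}\int_x^\infty yf(y)\,dy.$$
Note that $\int\tau\,d\mu=\int x^2d\mu=1$.

\head{Theorem 3.1.} If $0<\tau_-\le\tau(x)\le\tau_+<\infty$ for all $x$, then $\mu$ attains every correlation matrix $R$ with $s(R)\le\tau_-/\tau_+$.

\head{Proof.} By closedness we may assume that $s<\tau_-/\tau_+$. The matrix $B=(V_{ij}^2)$ is stochastic. By (\ref{DIAG}), its off-diagonal row sums are at most $h=s/(1+s)<1/2$, so it is invertible. Suppose that $By\in[\tau_-,\tau_+]^n$. The rows at which $y$ is smallest and largest give
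$$\tau_-\le(1-h)\min y+h\max y,\qquad\tau_+\ge(1-h)\max y+h\min y,$$
whence $(1-2h)\min y\ge(1-h)\tau_--h\tau_+>0$. Therefore the coordinates of $y(x)=B^{-1}(\tau(x_1),\ldots,\tau(x_n))^t$ are positive, bounded and continuous on $\R^n$. The equation
$$dX=-X\,dt+\sqrt2\,V\diag(y(X))^{1/2}\,dW,\qquad X(0)\sim\mu^{\otimes n},$$
has continuous coefficients of linear growth, and so it has a weak solution. The martingale part of $X_i$ has quadratic variation $2(By(X))_i\,dt=2\tau(X_i)\,dt$. Thus $X_i$ is by itself a weak solution of
$$dX_i=-X_i\,dt+\sqrt{2\tau(X_i)}\,dW'.$$
This nondegenerate one-dimensional equation has uniqueness in law. Since $(\tau f)'=-xf$, its normalized speed measure is $\mu$, which is therefore invariant. So $X_i(t)\sim\mu$ for all $t$. It follows that $\E\,y(X(t))=(1,\ldots,1)^t$. By It\^o's formula, $C(t)=\E X(t)X(t)^t$ satisfies $C'=-2C+2R$. Hence $\mu$ attains $R+e^{-2t}(I-R)$ for all $t$, and we let $t\to\infty$. $\square$

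\topic{Comments.} The one-dimensional diffusion above is well known; see Bibby, Skovgaard and S\o rensen (2005). If the ratio of $f$ to the standard normal density lies in $[c_1,c_2]$, then $c_1/c_2\le\tau\le c_2/c_1$, and so $\sigma(\mu)\ge(c_1/c_2)^2$. On the other hand, a law which is not symmetric cannot attain a correlation equal to $-1$, and it has $\sigma(\mu)\le1$. Thus Theorem 3.1 is asymptotically exact for nonsymmetric laws as $c_1/c_2\to1$.

\topic{The general case.} From now on $\mu$ and its density $f$ are as in Theorem 1.1. The diffusion no longer works: for the uniform law, $\tau$ vanishes at the endpoints and $y(x)$ can have negative coordinates. We return to the linear formula $X=V\xi=\xi+(V-I)\xi$. If $\xi$ has independent coordinates, each coordinate of $(V-I)\xi$ is small with high probability. To stay in $[a,b]^n$, however, we need all $n$ of them to be small with probability one.

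This is a problem of vector balancing, and we borrow two ideas from that subject. The first is to use a density which is carried by a convex body and changes little under translations. It appears in Smirnov and Vershynin (2026) and in the solution of the Koml\'os problem by Guo, Fang and Lu (2026); see also Karingula and Lovett (2026). The second is to obtain the required vector as the increment of a stationary process, as in Liu, Sah and Sawhney (2022) and Chewi, Gerber, Rigollet and Turner (2022). In addition we have to prescribe the margins and the covariance of this increment. Lemma 3.4 gives good control of the covariance, with approximate margins. Lemma 3.5 gives exact margins, with poor control of the covariance. We then mix the two. No constant below depends on $n$.

\head{Lemma 3.2.} There is an absolute constant $A$, and for each $\eta>0$ there is $\varepsilon>0$, with the following property. If $M$ has $n$ columns and $N(M)\le\varepsilon$, then there is a smooth even probability density $\rho$ on $\R^n$ such that:

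(i) $\Omega=\{\rho>0\}$ is convex and $\Psi=-\log\rho$ is convex on $\Omega$;

(ii) $\|z\|_\infty\le A$ and $\|Mz\|_\infty\le\eta$ for all $z\in\Omega$;

(iii) if $Z\sim\rho$, then $\Cov Z\preceq I$ and $J=\E\,\nabla\Psi(Z)\nabla\Psi(Z)^t\preceq2I$.

\head{Proof.} Let $\psi(t)=t^6+t^8+\cdots=t^6/(1-t^2)$ on $(-1,1)$, and $\psi=\infty$ elsewhere. The function $e^{-\psi}$ is smooth on $\R$. For a finite family of nonzero vectors $u$ with $|u|\le1$, put
$$\Psi(z)=\mathrm{const}+\frac{|z|^2}2+\sum_u\psi(\langle u,z\rangle).$$
Then (i) holds. Since $\nabla^2\Psi\succeq I$, the variance inequality of Brascamp and Lieb (1976) gives $\Cov Z\preceq I$. Integration by parts gives
$$J=\E\nabla^2\Psi(Z)=I+\sum_u\E\,\psi''(\langle u,Z\rangle)\,uu^t.$$
Margins of log-concave functions are log-concave. Hence the density of $\langle u,Z\rangle$ is $e^{-\psi(t)-t^2/(2|u|^2)}$ times an even log-concave function. This last factor is nonincreasing in $|t|$, while $\psi''$ is increasing in $|t|$. Chebyshev's association inequality gives
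$$\E\,\psi''(\langle u,Z\rangle)\le\frac{\E\,(\psi''e^{-\psi})(|u|G)}{\E\,e^{-\psi(|u|G)}}\le C_0|u|^4.$$
The constant $C_0$ is absolute, because $\psi''(t)e^{-\psi(t)}/t^4$ is bounded and the denominator is at least $\E\,e^{-\psi(G)}$. Thus $J\preceq I+C_0\sum_u|u|^4uu^t$.

We now choose the family. We first take the vectors $e_j/A$, with $A\ge1$ so large that their contribution $C_0A^{-6}I$ is at most $I/2$. Next, let $P_0$ be the spectral projection of $M^tM$ for $[0,1]$, and let $P_k$ be the one for $(2^{k-1},2^k]$, $k\ge1$. Put $M_k=MP_k$, so that $M=\sum M_k$. We have $\|M_k\|^2\le2^k$ and
$$M_kM_k^t\preceq2^{1-k}\left(MM^t+(MM^t)^2\right).$$
So the rows of $M_k$ have squared norm at most $2^{1-k}\varepsilon$. Let $\eta_k=2^{-k/8}\eta/13$, and add to the family the nonzero rows of all the matrices $M_k/\eta_k$. They have norm at most $1$ if $\varepsilon$ is small. Since $\sum\eta_k\le\eta$, we get (ii). The contribution of these rows to $J$ has norm at most
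$$C_0\sum_{k\ge0}\frac{(2^{1-k}\varepsilon)^2\,2^k}{\eta_k^6}=4C_0\varepsilon^2\left(\frac{13}{\eta}\right)^6\sum_{k\ge0}2^{-k/4},$$
which is at most $1/2$ if $\varepsilon$ is small. $\square$

\medskip
By (iii) and the Cauchy--Schwarz inequality,
\begin{equation}\label{TV}
\int|\langle\theta,\nabla\rho\rangle|\le\sqrt2\quad\mbox{for every unit vector }\theta.
\end{equation}
In particular, for $\theta\ne0$ the density $w$ of $\langle\theta,Z\rangle$ satisfies $\int|w'|\le\sqrt2/|\theta|$.

\head{Lemma 3.3.} Let $\rho$ be as in Lemma 3.2. Let $F:\R^n\to\R^n$ be smooth and bounded, with bounded derivatives of all orders. Assume that $\|DF\|\le\ell$ and $\E F(G)=0$, and let $L>0$. Then there are $G$, $Z_0\sim\rho$ and $Z_1\sim\rho$ on one probability space such that $L(Z_1-Z_0)$ lies in the closed convex hull of the range of $F$, and
$$\Cov\big(L(Z_1-Z_0)-F(G)\big)\preceq(\ell^2/L)^2I.$$

\head{Proof.} Replacing $F$ by $F/L$, we may assume that $L=1$. Let $\gamma$ be the standard normal density, let $(T_t)$ be the Ornstein--Uhlenbeck semigroup, and put $\Gamma=\int_0^\infty e^{-t}T_t(DF)\,dt$. This matrix is familiar from Stein's method (Nourdin and Peccati, 2009). We have $\|\Gamma(y)\|\le\ell$. Moreover $\Gamma=Dh$, where $h=\int_0^\infty T_tF\,dt$ solves $\langle y,\nabla h_j\rangle-\Delta h_j=F_j$. This means that
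$$\sum_l\partial_l(\gamma\Gamma_{jl})=-\gamma F_j.$$
On $\Omega\times\R^n$, consider the following variant of a Hamiltonian system:
$$\dot z=F(y),\qquad\dot y=-\Gamma(y)^t\nabla\Psi(z).$$
The divergence of $\rho(z)\gamma(y)$ times this vector field is $-\rho\gamma\langle\nabla\Psi,F\rangle+\rho\gamma\langle\nabla\Psi,F\rangle=0$. So the local flow preserves $\pi=\rho\otimes\gamma$.

Start the flow from $(z_0,y_0)\sim\pi$, and let $t_*$ be its lifetime. The law of $(z_t,y_t)$, restricted to the event $t<t_*$, is at most $\pi$. The function $\mathcal{H}=\Psi(z)+|y|^2/2$ has compact sublevel sets in $\Omega\times\R^n$, and its derivative $\dot{\mathcal{H}}$ along the field is $\pi$-integrable. Therefore
$$\E\int_0^{\min(t_*,2)}|\dot{\mathcal{H}}(z_t,y_t)|\,dt\le2\int|\dot{\mathcal{H}}|\,d\pi<\infty.$$
Almost every trajectory thus stays in a compact set up to time $\min(t_*,2)$. Hence $t_*\ge2$ almost surely, and $(z_t,y_t)\sim\pi$ for $0\le t\le1$.

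Take $G=y_0$, $Z_0=z_0$ and $Z_1=z_1$. Then $Z_1-Z_0=\int_0^1F(y_t)\,dt$, and
$$Z_1-Z_0-F(G)=-\int_0^1(1-t)\,DF(y_t)\Gamma(y_t)^t\nabla\Psi(z_t)\,dt.$$
For fixed $t$ the variables $z_t$ and $y_t$ are independent. Since $J\preceq2I$, the scalar product of $DF(y_t)\Gamma(y_t)^t\nabla\Psi(z_t)$ with a unit vector has $L^2$ norm at most $\sqrt2\,\ell^2$. Minkowski's inequality ends the proof. $\square$

\head{Lemma 3.4.} There is $\kappa\in(0,1/3]$, depending only on $\mu$, such that for each $\delta>0$ there are $\eta,\varepsilon>0$ with the following property. Let $M$ and $H$ be square matrices of order $n$, with $N(M)\le\varepsilon$, and with $H$ symmetric, zero on the diagonal and of norm at most $2\kappa$. Then there is a bounded centered random vector $\xi$ such that:

(i) $\|\Cov\xi-I-H\|\le\kappa/4$;

(ii) for all $i$ and all $|t|\le\eta$, the law of $\xi_i+(M\xi)_i+t$ is at most $(1+\delta)\mu$.

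\head{Proof.} Let $\phi_0$ be the increasing function with $\phi_0(G)\sim\mu$. Put $c=\E\,G\phi_0(G)\in(0,1]$ and $\kappa=c^4/2048$.

We first move away from the endpoints. There are compact intervals $[a',b']$ exhausting $(a,b)$ on which $xf(x)$ has integral zero. On such an interval, approximate $f/\mu([a',b'])$ uniformly by a polynomial. After adding a small affine function, we obtain a centered probability density $g$ which is a positive polynomial on $[a',b']$ and is zero elsewhere. The increasing function $\phi$ with $\phi(G)\sim g$ is smooth, and it is bounded together with each of its derivatives. It tends to $\phi_0$ pointwise and boundedly as the approximations improve. Let $(a_m)_{m\ge1}$ be its coefficients in the orthonormal Hermite basis. We fix $g$ so that
$$g\le(1+\delta/4)f,\qquad a_1\ge c/2,\qquad\Big|\sum a_m^2-1\Big|\le\kappa/16.$$
Since $f$ is continuous and positive, we can then fix $\eta>0$ so that the interval $\Lambda=[a'-3\eta,b'+3\eta]$ lies in $(a,b)$ and
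\begin{equation}\label{SHIFT}
g(x-t)\le(1+\delta/2)f(x)\quad\mbox{for all $x$ and all }|t|\le2\eta.
\end{equation}

Next we use a Gaussian copula. Since $\|H/a_1^2\|\le8\kappa/c^2<1$, the matrix $K=I+H/a_1^2$ is in $\mathcal{R}_n$. Define $F_i(y)=\phi((K^{1/2}y)_i)$. Then $F_i(G)\sim g$ and $\|DF\|\le\ell=\sqrt2\sup\phi'$. Mehler's formula (Theorem 4.2 in Devroye and Letac, 2010) gives
$$\Cov F(G)=\Big(\sum_{m\ge1}a_m^2\Big)I+H+\sum_{m\ge2}a_m^2\,(H/a_1^2)^{\circ m},$$
where $\circ m$ denotes the entrywise power. The operator norm is submultiplicative for the entrywise product. So the last sum has norm at most $2(8\kappa/c^2)^2=\kappa/16$, and $\|\Cov F(G)-I-H\|\le\kappa/8$.

Put $\omega=\min(\kappa/100,\eta/(A+1))$, and let $L\ge1$ be a large number, depending only on $\mu$ and $\delta$. Take $\varepsilon\le1/4$ so small that Lemma 3.2 yields $\rho$ with $\|Mz\|_\infty\le L^{-2}$ on $\Omega$. Take $G,Z_0,Z_1$ from Lemma 3.3, let $Z_2\sim\rho$ be independent of them, and set
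$$\xi=L(Z_1-Z_0)+\omega Z_2.$$
If $L\ge100\ell^2/\kappa$, then $\Cov(\xi-F(G))\preceq(\kappa/50)^2I$. As $\Cov F(G)\preceq2I$, the covariances of $\xi$ and $F(G)$ differ in norm by at most $2\sqrt2\kappa/50+(\kappa/50)^2\le\kappa/8$. This proves (i).

For (ii), write $\xi_i+(M\xi)_i=Y+Y'$, where $Y'=\omega((I+M)Z_2)_i$ is independent of $Y$. We have $|Y'|\le\eta$. The rows of $I+M$ have norm at least $1/2$, so by (\ref{TV}) the density $w$ of $Y'$ satisfies $\int|w'|\le3/\omega$. The variable $Y$ lies in $[a'-2/L,b'+2/L]$, and its $L^2$ distance to $F_i(G)$ is at most $(\ell^2+2)/L$. By Chebyshev's inequality, the distribution functions of $Y$ and of $g$ differ by at most
$$d_L=L^{-1/2}\sup g+(\ell^2+2)^2/L.$$
The density of $Y+Y'$ at $x$ is $\int w'(y)\Pr(Y\le x-y)\,dy$. It therefore differs from $g*w$ by at most $3d_L/\omega$. Choose $L$ so large that $2/L\le\eta$ and $3d_L/\omega\le(\delta/2)\min_\Lambda f$. For $|t|\le\eta$, the variable $Y+Y'+t$ then lies in $\Lambda$, and by (\ref{SHIFT}) its density is at most $(1+\delta)f$. $\square$

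\head{Lemma 3.5.} There is $C_1$, depending only on $\mu$, such that for each $\eta>0$ there is $\varepsilon>0$ with the following property. Let $M$ have $n$ columns, with $N(M)\le\varepsilon$. Let $\nu_1,\ldots,\nu_n$ be centered probabilities on $[a,b]$ with $\nu_j\ge\mu/2$. Then there is a random vector $\zeta$ such that $\zeta_j\sim\nu_j$ for all $j$, $\Cov\zeta\preceq C_1I$, and $\|M\zeta\|_\infty\le\eta$ almost surely.

\head{Proof.} Fix $d>0$ with $[-d,d]\subset(a,b)$, an integer $q\ge(b-a)/d$, and a number $L\ge2(b-a)$ such that $2q/L\le f/2$ on $[-d,d]$. Apply Lemma 3.2 with $\eta/(2L)$ in place of $\eta$, and let $\rho_L$ be the density of $LZ$ for $Z\sim\rho$.

Fix $j$. Call a \textit{move} a pair $(Y,Y')$ of random vectors, both with density $\rho_L$, which agree outside the coordinate $j$. Its \textit{step} is $Y'_j-Y_j$. We claim that there is a move whose step has law $\nu_j$.

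Let $\mathcal{C}$ be the set of nonnegative multiples of laws of steps. The laws of moves form a convex and weakly compact set, so $\mathcal{C}$ is a weakly closed convex cone. Let $\mathcal{D}$ be the convex and weakly compact set of symmetric nonnegative measures on $[-d,d]$ with density at most $2q/L$. We first show that $\mathcal{C}-\mathcal{D}$ contains every centered law $\chi$ carried by two points $-u<0<v$ of $[a,b]$.

Pick a point $(Y,h)$ uniformly under the graph of $\rho_L$. Given $h$ and $(Y_i)_{i\ne j}$, the coordinate $Y_j$ is uniform on an interval, by log-concavity. Let $l$ be the length of this interval. By (\ref{TV}),
$$\E\,\frac1l=\int\max_{z_j}\rho_L(z)\prod_{i\ne j}dz_i=\frac12\int|\partial_j\rho_L|\le\frac1L.$$
Starting from the left, cut from the interval as many pieces of length $u+v$ as possible. Cut the remainder into $q$ equal short pieces, whose length is at most $d$. If $Y_j$ falls in a piece of the first kind, add $v$ to it modulo $u+v$ within that piece. If it falls in a short piece, replace it by an independent uniform point of that piece. Both operations preserve the uniform law, so this is a move.

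In the first case the step has law $\chi$. This case has probability $\alpha\ge1-(b-a)\E(1/l)\ge1/2$. A short piece of length $l'>0$ has conditional probability $l'/l$, and it gives a symmetric step with density at most $1/l'$. So the law of the step is $\alpha\chi+\varphi$, where $\varphi$ is symmetric, is carried by $[-d,d]$, and has density at most $q\,\E(1/l)\le q/L$. Thus $\chi+\varphi/\alpha\in\mathcal{C}$ and $\varphi/\alpha\in\mathcal{D}$, as required.

The set $\mathcal{C}-\mathcal{D}$ is closed and convex, and it also contains $0$ and the unit mass at $0$. Every centered law is a mixture of centered laws with at most two atoms. Hence $\mathcal{C}-\mathcal{D}$ contains all centered nonnegative measures on $[a,b]$ of mass at most one. For $\varphi\in\mathcal{D}$ we have $\varphi\le\mu/2\le\nu_j$, so $\nu_j-\varphi$ is such a measure. Therefore $\nu_j-\varphi+\varphi'\in\mathcal{C}$ for some $\varphi'\in\mathcal{D}$. Lemma 2.1 with $\mathcal{K}=-\mathcal{D}$ gives $\nu_j\in\mathcal{C}$, which is the claim.

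Now let $Y^{0},\ldots,Y^{n}$ be a Markov chain in which $(Y^{j-1},Y^{j})$ is the move just found for the coordinate $j$. Put $\zeta=Y^{n}-Y^{0}$. Its $j$th coordinate is the $j$th step. Since $Y^0$ and $Y^n$ have density $\rho_L$, we get $\Cov\zeta\preceq4L^2I$ and $\|M\zeta\|_\infty\le\eta$. $\square$

\head{Proof of Theorem 1.1.} Take $\kappa$ and $C_1$ from Lemmas 3.4 and 3.5, and put
$$C=\max(2+4C_1,a^2,b^2),\qquad p=\frac{\kappa}{8C},\qquad\delta=\frac p2.$$
For this $\delta$, Lemma 3.4 gives $\eta$ and $\varepsilon$. We decrease $\varepsilon$ so that Lemma 3.5 applies with the same $\eta$. We shall prove that $\mu$ attains $R$ whenever $s=s(R)\le\min(10^{-4},\varepsilon/125)$.

Let $\mathcal{A}$ be the set of the lists $(\E XX^t,\mbox{law of }X_1,\ldots,\mbox{law of }X_n)$, where $X$ is any random vector in $[a,b]^n$. It is convex, and it is compact when measures carry the weak topology. Call $(H,\nu_1,\ldots,\nu_n)$ \textit{admissible} if $H$ is symmetric with $\|H\|\le\kappa$, if the $\nu_i$ are centered probabilities on $[a,b]$ with $\nu_i\ge\mu/2$, and if
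\begin{equation}\label{ADM}
(VHV)_{ii}=p\Big(\int x^2d\nu_i-1\Big)\quad\mbox{for all }i.
\end{equation}
For instance $(0,\mu,\ldots,\mu)$ is admissible. Let $\mathcal{K}$ be the bounded set of the corresponding lists $(VHV,p\nu_1,\ldots,p\nu_n)$. We want $(R,\mu,\ldots,\mu)\in\mathcal{A}$. By Lemma 2.1 it is enough, given an admissible $(H,\nu)$, to find an admissible $(H',\nu')$ and a vector $X$ in $[a,b]^n$ with
\begin{equation}\label{GOAL}
\E XX^t=R+VHV-VH'V,\qquad X_i\sim\mu+p\nu_i-p\nu_i'.
\end{equation}
The law of $X$ will be a mixture of three laws.

\medskip
\textit{The main component.} By (\ref{ROWS}), the $i$th row of $V$ is a unit vector within $\sqrt s$ of $e_i$. With (\ref{ADM}) this gives $|H_{ii}|\le pC+2\kappa\sqrt s\le\kappa/4$. Apply Lemma 3.4 to the off-diagonal part of $H$ and to $M=V-I$, as (\ref{NV}) allows, and put $X^0=V\xi$. This vector is centered, its margins are at most $(1+\delta)\mu$, and
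$$\Cov X^0=VB_0V,\qquad\|B_0-I-H\|\le\kappa/2,\qquad0\preceq B_0\preceq2I.$$

\textit{The two correcting components.} Let $m\in\{1,2\}$, and let $S=S_m$ be given by Lemma 2.2. Put $U=Q_S^t(Q_SQ_S^t)^{-1}$ and $\Pi=UQ_S$. Then $\|U\|\le2$ and $\Pi$ is an orthogonal projection. (If $S$ is empty, the terms containing $U$ are absent.) For independent random vectors $\xi\in\R^n$ and $\zeta\in\R^S$, consider
$$X^m=Q\big((I-\Pi)\xi+U\zeta\big).$$
Since $Q_SU=I$ and $Q_S(I-\Pi)=0$, we have $X^m_i=\zeta_i$ for $i\in S$. For $i\notin S$ we have
$$X_i^m=\xi_i+(M\xi)_i+(M'\zeta)_i.$$
Here $M$ and $M'$ are obtained from $Q(I-\Pi)-I$ and from $QU$ by setting to zero the rows with index in $S$. Both have norm at most $2$. For $i\notin S$, the $i$th row of $QQ_S^t$ is a part of the $i$th row of $Q^2-I$. By (\ref{ROWS}) and Lemma 2.2, the rows of $M'$ therefore have norm at most $4\sqrt s$. Since $Q(I-\Pi)-I=(Q-I)-QUQ_S$, those of $M$ have norm at most $5\sqrt s$. Hence $N(M)$ and $N(M')$ are at most $125s\le\varepsilon$.

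We take $\xi$ from Lemma 3.4, applied to $M$ with zero in place of $H$. We take $\zeta$ from Lemma 3.5, applied to $M'$ and $(\nu_i)_{i\in S}$. Then $X^m$ is centered and $X_i^m\sim\nu_i$ for $i\in S$. For $i\notin S$ we have $|(M'\zeta)_i|\le\eta$, and conditioning on $\zeta$ shows that the law of $X^m_i$ is at most $(1+\delta)\mu$. The covariance of $(I-\Pi)\xi+U\zeta$ is at most $(2+4C_1)I$. Also $Q=VD$ for a matrix $D$ with $\|D\|\le1$. Therefore
$$\Cov X^m=VB_mV,\qquad0\preceq B_m\preceq CI.$$

\textit{The mixture.} Let $X$ be $X^0$, $X^1$ or $X^2$ with probabilities $1-2p$, $p$ and $p$. It takes its values in $[a,b]^n$. Put
$$H'=I+H-(1-2p)B_0-pB_1-pB_2.$$
The first relation in (\ref{GOAL}) holds, and $\|H'\|\le\kappa/2+2pC\le\kappa$. Each $i$ lies in exactly one of $S_1$ and $S_2$. So $X_i\sim(1-p)\pi_i+p\nu_i$, where $\pi_i$ is a centered probability with $\pi_i\le(1+\delta)\mu$. Put
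$$\nu_i'=\frac{\mu-(1-p)\pi_i}{p}\ge\frac{p-\delta}{p}\,\mu=\frac\mu2.$$
This is a centered probability on $[a,b]$, and the second relation in (\ref{GOAL}) holds. Finally, compute $\E X_i^2$ from each of the two relations in (\ref{GOAL}). Comparing the results shows that (\ref{ADM}) passes from $(H,\nu)$ to $(H',\nu')$. So $(H',\nu')$ is admissible. $\square$

\section{The use of singular matrices for finding the limits of the theorem}

Let $R$ be the Gram matrix of unit vectors $v_1,\ldots,v_n$ of a Euclidean space. A centered vector $X$ with covariance $R$ lies almost surely in the range of $R$. Hence $X_i=\langle v_i,Y\rangle$ for a random vector $Y$ which is a linear function of $X$, and $\Cov Y=I$ if the $v_i$ span the space. This is the reduction used by Wang, Wang and Wang (2019). We first show that $2$ is the right exponent. Note that a bounded law of variance one is never a normal scale mixture.

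\head{Proposition 4.1.} Let $q>2$, and assume that $\mu$ is not a normal scale mixture. Then for every $\varepsilon>0$ there is a correlation matrix with $\max_i\sum_{j\ne i}|r_{ij}|^q\le\varepsilon$ which $\mu$ does not attain.

\head{Proof.} Fix an integer $k$, put $n=kd$, and draw $v_1,\ldots,v_n$ independently and uniformly on the unit sphere of $\R^d$. Half-spaces have Vapnik--Chervonenkis dimension $d+1$. So the largest difference, over all half-spaces, between the empirical measure and the uniform measure has expectation at most $C\sqrt{d/n}$, with $C$ absolute (Vershynin, 2018, Theorem 8.3.23). Also $\Pr(|\langle v_i,v_j\rangle|>t)\le2e^{-dt^2/2}$ for $i\ne j$. For large $d$ we can thus fix the $v_i$ so that this difference is at most $2C/\sqrt k$, and so that $r_{ij}^2\le6(\log n)/d$ for $i\ne j$. Then
$$\sum_{j\ne i}|r_{ij}|^q\le n\left(\frac{6\log n}{d}\right)^{q/2}\le\varepsilon$$
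once $d$ is large enough.

Suppose that $\mu$ attains all these matrices. Then
$$\mu((-\infty,t])=\E\,\frac1n\#\{i:\langle v_i,Y\rangle\le t\}.$$
This is within $2C/\sqrt k$ of $\Pr(|Y|\Theta_1\le t)$, where $\Theta$ is uniform on the sphere and independent of $Y$. As $d\to\infty$, the distribution function of $\sqrt d\,\Theta_1$ tends uniformly to that of $G$. Taking $d$ large and then $k$ large, we see that $\mu$ is a weak limit of normal scale mixtures. Their scales are tight, so $\mu$ is itself a normal scale mixture. This is a contradiction. $\square$

\medskip
Next we show that neither the density nor the bounded interval can simply be dropped from Theorem 1.1.

\head{Proposition 4.2.} If $\mu$ is purely atomic, or if its support is bounded on exactly one side, then $\sigma(\mu)=0$.

\head{Proof.} We have $s(R_n^-)=1/(n-1)$, and $R_n^-$ forces $X_1+\cdots+X_n=0$. A lower bound on the support then gives an upper bound, and conversely. This settles the second case.

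For the first case, let $n\ge3$ and let $P_c$ be the orthogonal projection on $c^\perp$. At $c=(1,\ldots,1)$, the entrywise square of $P_c$ has eigenvalues $1-1/n$ and $1-2/n$, so it is invertible. For $c$ near this point there is thus a unique $y$, continuous in $c$, for which $R_c=P_c\diag(y)P_c$ has unit diagonal. The coordinates of $y$ are near $n/(n-1)$. So $R_c$ is a correlation matrix near $R_n^-$, and it forces $\langle c,X\rangle=0$. A vector $X$ with margins $\mu$ takes its values in a fixed countable set. We can choose $c$ orthogonal to no nonzero point of this set. Then $X=0$, which is impossible. $\square$

\medskip
Finally, a law can be close to the normal law without $\sigma(\mu)$ being large.

\head{Proposition 4.3.} If $m_4=\int x^4d\mu<3$, then $\sigma(\mu)\le3$.

\head{Proof.} Choose $d$ with $3d/(d+2)>m_4$. Choose unit vectors $w_1,\ldots,w_K$ of $\R^d$ such that no nonzero quartic form on $\R^d$ vanishes at all of them. Let $m$ be even, and put
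$$u(t)=\sqrt{2/m}\,\big(\cos t,\sin t,\cos3t,\sin3t,\ldots,\cos(m-1)t,\sin(m-1)t\big)\in\R^m.$$
For $t_j=\pi j/(4m+1)$, $0\le j\le4m$, we have $\cos t_j\ne0$ and $\sum_ju(t_j)u(t_j)^t=(4+1/m)I$. In $\R^d\oplus(\R^m)^K$, let $u_k$ be the copy of $u$ in the $k$th factor $\R^m$. For $h>0$ define
$$\gamma_k(t)=u_k(t)\cos t+hw_k,\qquad v_{kj}=\gamma_k(t_j)/|\gamma_k(t_j)|.$$
Let $R$ be the Gram matrix of the $v_{kj}$. As $h\to0$ we have $v_{kj}\to\pm u_k(t_j)$, and so $s(R)\to3+1/m$.

Let $P$ be a quartic form which vanishes at all the $v_{kj}$. Then $P(\gamma_k(t))$ is a trigonometric polynomial of degree at most $2m$ in the variable $2t$. It has $4m+1$ zeros in a period, so it vanishes identically. Taking $t=\pi/2$ gives $P(w_k)=0$ for all $k$, and hence $P=0$ on $\R^d$. Applied to the fourth power of a linear form, this argument also shows that the $v_{kj}$ span the whole space.

Suppose that $\mu$ attains $R$, and take $P(x)=\E\langle x,Y\rangle^4-m_4|x|^4$. Let $Y'$ be the component of $Y$ in $\R^d$, so that $\E|Y'|^2=d$. Averaging $P$ over the unit sphere of $\R^d$ gives
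$$m_4=\frac{3\,\E|Y'|^4}{d(d+2)}\ge\frac{3d}{d+2},$$
a contradiction. Thus $\sigma(\mu)\le3+1/m$ for every even $m$. $\square$

\topic{Comments.} The last display is the fourth moment obstruction of Wang, Wang and Wang (2019). The curves $\gamma_k$ serve to produce it for arbitrarily large $d$ while $s(R)$ stays bounded. The standardized law $\beta_{k,k}$ has $m_4=3(2k+1)/(2k+3)$. Hence
$$0<\sigma(\beta_{1,1})\le\sigma(\beta_{k,k})\le3\qquad(k\ge1).$$
The counterexample of order ten of Wang and Zhang (2026) has $s(R)=5/3$, so the best constant for copulas lies in $(0,5/3]$. We do not know its value.

\section{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{3mm}

\textsc{Bibby, B. M., Skovgaard, I. M. and S\o rensen, M.} (2005) ``Diffusion-type models with given marginal distribution and autocorrelation function'' \textit{Bernoulli}, \textbf{11}, 191-220.

\textsc{Brascamp, H. J. and Lieb, E. H.} (1976) ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation'' \textit{J. Funct. Anal.}, \textbf{22}, 366-389.

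\textsc{Chewi, S., Gerber, P., Rigollet, P. and Turner, P.} (2022) ``Gaussian discrepancy: a probabilistic relaxation of vector balancing'' \textit{Discrete Appl. Math.}, \textbf{322}, 123-141.

\textsc{Devroye, L. and Letac, G.} (2010) ``Copulas in three dimensions with prescribed correlations'' arXiv:1004.3146.

\textsc{Devroye, L. and Letac, G.} (2015) ``Copulas with prescribed correlation matrix'' \textit{S\'eminaire de Probabilit\'es XLVII}, Lecture Notes in Math., \textbf{2137}, 585-601.

\textsc{Guo, S., Fang, E. X. and Lu, J.} (2026) ``Vector balancing via directional total variation'' arXiv:2609.11189.

\textsc{Hansen, P. R.} (2026) ``The cut polytope inside the elliptope: the geometry of Kendall and Pearson correlation matrices'' arXiv:2612.47577.

\textsc{Huber, M. and Mari\'c, N.} (2015) ``Multivariate distributions with fixed marginals and correlations'' \textit{J. Appl. Probab.}, \textbf{52}, 602-608.

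\textsc{Karingula, S. R. and Lovett, S.} (2026) ``An elementary proof of the Koml\'os conjecture'' arXiv:2609.20979.

\textsc{Liu, Y. P., Sah, A. and Sawhney, M.} (2022) ``A Gaussian fixed point random walk'' \textit{Innovations in Theoretical Computer Science (ITCS 2022)}.

\textsc{Marcus, A. W., Spielman, D. A. and Srivastava, N.} (2015) ``Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem'' \textit{Ann. of Math.}, \textbf{182}, 327-350.

\textsc{Nourdin, I. and Peccati, G.} (2009) ``Stein's method on Wiener chaos'' \textit{Probab. Theory Related Fields}, \textbf{145}, 75-118.

\textsc{Phillips, C.} (2026) ``Two short proofs of incompatibility for correlation matrices'' arXiv:2609.14610.

\textsc{Smirnov, G. and Vershynin, R.} (2026) ``Discrepancy and Fisher information'' Preprint.

\textsc{Vershynin, R.} (2018) \textit{``High-Dimensional Probability.''} Cambridge University Press, Cambridge.

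\textsc{Wang, B. and Wang, R.} (2016) ``Joint mixability'' \textit{Math. Oper. Res.}, \textbf{41}, 808-826.

\textsc{Wang, B., Wang, R. and Wang, Y.} (2019) ``Compatible matrices of Spearman's rank correlation'' \textit{Statist. Probab. Lett.}, \textbf{151}, 67-72.

\textsc{Wang, R. and Zhang, Z.} (2026) ``The exact dimensional threshold for Spearman rank-correlation compatibility'' arXiv:2609.16278.

\end{document}
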